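# Max-Min Duality for Weak Optimal Transport Barycenters without Convexity or Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolesov et al. (2024) expressed the value of the weak Optimal Transport (OT) barycenter problem as a sup-inf over congruent potentials and transport plans. Their theorem requires compact spaces and convex costs, and it does not provide optimal potentials. We prove that the formula holds on arbitrary Polish spaces, with the supremum attained, for upper semicontinuous weak costs under a growth bound, with or without KL regularization. Convexity is needed only at the atoms of the input distributions. If it fails at atoms of mass at most $\alpha$, we determine the worst-case duality gap. For Lipschitz costs it has order $\alpha^{1/D}$ on a cube of dimension $D\ge2$ and $\alpha\sqrt{\log(1/\alpha)}$ on an interval. With KL regularization, the best dimension-free order is $\sqrt\alpha$. The original theorem follows as a corollary.

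## 1. Introduction

An OT barycenter summarizes several distributions by one distribution of least average transport cost (Agueh & Carlier, 2011). Many solvers avoid modelling it directly. They optimize dual potentials whose weighted sum vanishes, a constraint called *congruence*. For general weak costs, this is justified by Theorem 4.1 of Kolesov et al. (2024), which has three restrictions:

- **a)** The spaces are compact. This excludes, for example, the latent space $\mathbb R^D$ of a generative model.
- **b)** The cost is convex in the conditional distribution. This excludes a penalty on the conditional variance, or the constraint that conditionals be Gaussian.
- **c)** The supremum is not shown to be attained, so the game is not known to have a saddle point.

**Contribution.**

1. We prove max-min duality with attainment, without compactness, coercivity, or convexity away from atoms (§4.1).
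2. For inputs with atoms, we bound the duality gap of non-convex costs in three regimes (§4.2) and show that each rate is optimal (§5.1).
3. We deduce the theorem of Kolesov et al. in a more general form, which covers Gaussian and deterministic parameterizations (§4.3).

Counterexamples in §5.2 explain our hypotheses. On a non-compact space, the formula with continuous potentials can be false even for bounded continuous convex costs. Under the original hypotheses, a Borel maximizer need not exist even for bounded costs.

**Notations.** The spaces $\mathcal X_1,\dots,\mathcal X_K,\mathcal Y$ are Polish, and $\rho$ is a complete compatible metric on $\mathcal Y$. We write $\mu(f)=\int f\,d\mu$ and $f_{1:K}=(f_1,\dots,f_K)$. The Wasserstein-1 distance for $\rho$ is $\mathbb W_1$. We fix a continuous $b:\mathcal Y\to[1,\infty)$ and put $\mathcal P_b=\{\mu\in\mathcal P(\mathcal Y):\mu(b)<\infty\}$. Convergence in $\mathcal P_b$ means weak convergence together with convergence of $\mu(b)$. This is a Polish space, and it equals $\mathcal P(\mathcal Y)$ for constant $b$. We abbreviate upper and lower semicontinuous as usc and lsc.

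## 2. Background

We recall weak OT (§2.1) and the barycenter problem (§2.2), and then specify our costs (§2.3).

### 2.1. Weak OT and its Randomized Relaxation

Let $\mathbb P_k\in\mathcal P(\mathcal X_k)$, and let $C_k:\mathcal X_k\times\mathcal P_b\to[0,\infty]$ be Borel. A *plan* is a distribution $\pi$ on $\mathcal X_k\times\mathcal Y$ with first marginal $\mathbb P_k$ and second marginal, or *target*, $\pi^{\mathcal Y}\in\mathcal P_b$. Following Gozlan et al. (2017), set
$$J_k(\pi)=\int C_k(x,\pi(\cdot|x))\,d\mathbb P_k(x),\qquad \mathrm{OT}_{C_k}(\mathbb P_k,\mathbb Q)=\inf_{\pi^{\mathcal Y}=\mathbb Q}J_k(\pi).$$

A *randomized plan* is a distribution $\Lambda$ on $\mathcal X_k\times\mathcal P_b$ with first marginal $\mathbb P_k$ and target $\Lambda^{\mathcal Y}=\int\mu\,d\Lambda(x,\mu)\in\mathcal P_b$ (Backhoff-Veraguas et al., 2019). Put
$$J_k(\Lambda)=\int C_k\,d\Lambda,\qquad F_k(\mathbb Q)=\inf_{\Lambda^{\mathcal Y}=\mathbb Q}J_k(\Lambda).$$
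We identify a plan $\pi$ with the law of $(x,\pi(\cdot|x))$. Randomized plans can be mixed, so $F_k$ is always convex.

### 2.2. Weak OT Barycenter

For positive weights $\lambda_k$ summing to one, the barycenter value and its relaxation are
$$\mathcal L^*=\inf_{\mathbb Q\in\mathcal P_b}\sum_k\lambda_k\mathrm{OT}_{C_k}(\mathbb P_k,\mathbb Q),\qquad \mathcal L^{\rm r}=\inf_{\mathbb Q\in\mathcal P_b}\sum_k\lambda_kF_k(\mathbb Q)\le\mathcal L^*.$$
Functions $f_k:\mathcal Y\to\mathbb R$ are *congruent* if $\sum_k\lambda_kf_k\equiv0$. Define
$$\mathcal V(f_{1:K},\pi_{1:K})=\sum_k\lambda_k\{J_k(\pi_k)-\pi_k^{\mathcal Y}(f_k)\},\qquad \mathcal L(f_{1:K})=\inf_{\pi_{1:K}}\mathcal V(f_{1:K},\pi_{1:K}).$$
The infimum runs over plans of finite cost, whose targets need not agree.

Kolesov et al. (2024, Theorem 4.1) consider compact Euclidean sets and lower-bounded, jointly lsc costs that are convex in $\mu$. They prove
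$$\mathcal L^*=\sup\{\mathcal L(f_{1:K}):f_{1:K}\text{ continuous and congruent}\}.\tag{1}$$

### 2.3. Considered Cost Functions

We call the costs **regular** if
$$C_k(x,\mu)=B_k(x,\mu)+\epsilon\,\mathrm{KL}(\mu\|\mu_0),\qquad 0\le B_k(x,\mu)\le a_k(x)+\mu(b).\tag{2}$$
Here $\epsilon\ge0$, $\mu_0\in\mathcal P_b$, the function $a_k:\mathcal X_k\to[0,\infty)$ is $\mathbb P_k$-integrable, and $B_k$ is Borel and usc in $\mu$. The KL term is absent if $\epsilon=0$. We require neither convexity in $\mu$ nor continuity in $x$.

On compact spaces, every continuous weak cost is regular after adding a constant. On $\mathbb R^D$, so are all bounded continuous costs, and the quadratic cost when the inputs have second moments.

Let $\mathcal D=\{\mathbb Q\in\mathcal P_b:\epsilon\,\mathrm{KL}(\mathbb Q\|\mu_0)<\infty\}$. Let $\mathcal F$ be the set of congruent tuples of Borel functions that are integrable under every $\mathbb Q\in\mathcal D$.

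An atom $x$ of $\mathbb P_k$ is **non-convex** if $B_k(x,\cdot)$ is not convex. We denote by $\alpha_k$ the largest mass of a non-convex atom, with $\alpha_k=0$ if there is none.

A *modulus* is a continuous, concave, nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. We say that $B_k$ has modulus $\omega$ if
$$|B_k(x,\mu)-B_k(x,\mu')|\le\omega(\mathbb W_1(\mu,\mu'))\quad\text{for all }x,\mu,\mu'.$$
It is $L$-Lipschitz if this holds with $\omega(t)=Lt$.

## 3. Related works

**Barycenter duality.** For classical costs, duality and attainment go back to Carlier & Ekeland (2010) and Agueh & Carlier (2011). Regularized versions appear in Li et al. (2020) and Kolesov et al. (2023). Malagoda Gamage (2026) obtains continuous maximizers for a classical continuous cost with KL regularization on compact spaces, and leaves non-compact spaces for future work. Krannich (2026) treats costs that depend on the conditional mean, on compact sets. For causal barycenters, Kršek & Pammer (2024) prove attainment using the continuum hypothesis. We are not aware of an attainment theorem for barycenters with general weak costs.

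**Weak OT with fixed marginals.** Beiglböck et al. (2025) prove duality and attainment with a potential that is integrable under a *given* target. In the barycenter problem, the same potentials must work for all targets, including mutually singular ones. Our truncation step is modelled on their continuity condition (C). Acciaio et al. (2021) show that a jointly continuous non-convex cost may be convexified when the source is atomless. The atomless part of our Lemma A.2 is a variant of their result. Their result does not estimate the effect of atoms.

**Non-convex duality gaps.** Aubin & Ekeland (1976) bound such gaps through the Shapley–Folkman lemma (Starr, 1969). Their bound grows with the number of coupling constraints, which is infinite here. We combine that lemma with iterated rounding (Beck & Fiala, 1981), in the unbiased form used in balanced sampling (Deville & Tillé, 2004). Multiscale partitions are a standard tool for Wasserstein bounds (Dudley, 1969; Chevallier, 2018). A square root of a logarithm also occurs in the root-mean-square discrepancy of permutations (Franks, 2021).

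## 4. Main Results

We state the duality theorem in §4.1, the gap bounds in §4.2, and the consequences for lsc costs in §4.3. Proofs are deferred to Appendix A.

### 4.1. Maximin Formulation with Attainment

**Theorem 4.1 (attained max-min formulation).** *Let the costs be regular.*

1. *The supremum of $\mathcal L$ over $\mathcal F$ is attained and equals $\mathcal L^{\rm r}$. If $\epsilon=0$, some maximizer has the form*
$$f_k^*=g_k-\sum_j\lambda_jg_j,\tag{3}$$
*where each $g_k$ is usc and $g_k/b$ is bounded.*
2. *If every $\alpha_k=0$, in particular if the costs are convex or the inputs are atomless, then*
$$\mathcal L^*=\max_{f_{1:K}\in\mathcal F}\ \inf_{\pi_{1:K}}\mathcal V(f_{1:K},\pi_{1:K}).$$
3. *Let $\rho$ be bounded, $b$ constant, and each $B_k$ be $L_k$-Lipschitz. Then, for every $\epsilon\ge0$, some maximizer has the form (3) with $L_k$-Lipschitz $g_k$.*

Under statement 2, suppose that optimal plans $\pi^*_{1:K}$ to a barycenter exist. Then $\mathcal V(\cdot,\pi^*_{1:K})\equiv\mathcal L^*$, so $(f^*_{1:K},\pi^*_{1:K})$ is a saddle point.

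Statement 3 turns the supremum in (1) into a maximum for all three cost families of Kolesov et al.: classical, $\epsilon$-KL and $\gamma$-Energy. Given their ground costs $c_k$ and energy kernel $\ell$, use the metric
$$\rho(y,y')=\|y-y'\|+\max_k\sup_x|c_k(x,y)-c_k(x,y')|+\sup_z|\ell(y,z)-\ell(y',z)|.$$
On their compact spaces it induces the usual topology and makes each $B_k$ Lipschitz.

### 4.2. Duality Gap for Inputs with Atoms

Empirical distributions are atomic, so statement 2 does not cover them when the costs are non-convex. Define
$$\mathrm{Gap}=\mathcal L^*-\max_{\mathcal F}\mathcal L\ \ge0.$$
This is the smallest possible value of the outer error $\delta_2$ in Kolesov et al. (2024, Theorem 4.2).

**Theorem 4.2 (gap bounds for non-convex costs).** *Let the costs be regular, $\rho$ bounded and $b$ constant, and let $B_k$ have modulus $\omega_k$. Terms with $\alpha_k=0$ are read as zero.*

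1. *Let $d\ge2$. Suppose that for every $r\in(0,R]$, the space $\mathcal Y$ has a Borel partition into at most $(R/r)^d$ sets of diameter at most $r$. Then*
$$\mathrm{Gap}\le\sum_k\lambda_k\,\omega_k\big(8R\alpha_k^{1/d}\big).$$
2. *If $\mathcal Y\subset[0,1]$ is compact and carries the usual metric, then*
$$\mathrm{Gap}\le\sum_k\lambda_k\,\omega_k\big(4\alpha_k\sqrt{\log_2(8/\alpha_k)}\big).$$
3. *If $\epsilon>0$, $\omega_k(t)=L_kt$ and $\mathcal Y$ has diameter $\Delta$, then*
$$\mathrm{Gap}\le\sum_k\lambda_k\frac{L_k\Delta}{2}\,e^{L_k\Delta/\epsilon}\sqrt{\alpha_k}.$$

The first two bounds are uniform in $\epsilon\ge0$. The cube $[0,1]^D$ with the sup-norm and $D\ge2$ satisfies statement 1 with $R=2$ and $d=D$.

**Relation to independent sampling.** The proof selects one conditional distribution at each atom from a randomized plan. Independent selection gives the order $N^{-1/D}$ for $N$ equal atoms when $D\ge3$. It can give only $\sqrt{\log N/N}$ in the plane (Ajtai et al., 1984) and $N^{-1/2}$ on the line. We make the selections dependent to reach the optimal order in every dimension.

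### 4.3. Lower Semicontinuous Costs and Restricted Parameterizations

**Corollary 4.3.** *Let $b$ be constant and let $C_k:\mathcal X_k\times\mathcal P(\mathcal Y)\to[0,\infty]$ be jointly lsc. Suppose that $C_1(x,\mu)\ge\mu(\psi)-c$ for a constant $c$ and some $\psi:\mathcal Y\to[0,\infty]$ with compact sublevel sets. Then the supremum of $\mathcal L$ over bounded continuous congruent potentials equals $\mathcal L^{\rm r}$. It equals $\mathcal L^*$ if, for each $k$, one of the following holds:*

- *$C_k$ is convex in $\mu$;*
- *$\mathbb P_k$ is atomless and $C_k(x,\mu)=B_k(x,\mu)+\mathcal R_k(\mu)$, with $B_k\ge0$ bounded and continuous and $\mathcal R_k\ge0$ lsc.*

For compact $\mathcal Y$, the choice $\psi=0$ recovers (1). On any Polish space, the hypothesis on $C_1$ holds if $C_1\ge\epsilon\,\mathrm{KL}(\cdot\|\mu_0)$ with $\epsilon>0$. Indeed, tightness of $\mu_0$ provides $\psi$ with $\mu_0(e^{\psi/\epsilon})<\infty$, and the Donsker–Varadhan inequality applies.

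The function $\mathcal R_k$ may be infinite outside a closed model class, such as the Dirac masses or the Gaussians with diagonal, possibly singular, covariance. For atomless inputs, the game restricted to such a class therefore has exactly the value of the barycenter problem restricted to that class.

## 5. Illustrations

All examples have $K=2$ and $\lambda_1=\lambda_2=\frac12$.

### 5.1. Worst-Case Instances

**Proposition 5.1 (the rates are optimal).** *Let $N\ge2$. In each case below there are regular costs and inputs with $\alpha_1\le1/N$ and $\alpha_2=0$ that satisfy the stated bound.*

1. *For $\mathcal Y=[0,1]^D$ with the sup-norm, $\epsilon=0$ and any prescribed modulus $\omega$:* $\ \mathrm{Gap}\ge\frac14\omega\big((2N)^{-1/D}\big)$.
2. *For $\mathcal Y=[0,1]$, $\epsilon=0$ and 1-Lipschitz $B_k$:* $\ \mathrm{Gap}\ge\sqrt{\lfloor\log_2N\rfloor}/(14N)$.
3. *For $\mathcal Y=\{0,1\}^N$ with the sup-norm, any $\epsilon\in(0,\frac13]$ and 1-Lipschitz $B_k$:* $\ \mathrm{Gap}\ge1/(28\sqrt N)$.

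In the first case, the upper and lower bounds differ by a factor of at most $46$, for all $D\ge2$, $N$ and $\omega$.

### 5.2. Role of the Assumptions

**Proposition 5.2.** *Each of the following occurs for bounded convex costs with $\mathcal Y\subset\mathbb R$ closed, $b$ constant and $\epsilon=0$.*

1. *The costs are continuous, $\mathcal Y$ is unbounded, and (1) is false.*
2. *$\mathcal Y$ is compact, the costs are $\mathbb W_1$-Hölder with any prescribed exponent below $1$, and no continuous maximizer exists.*
3. *$\mathcal Y$ is compact, the costs are lsc, and no bounded Borel maximizer exists.*
4. *$\mathcal Y$ is compact, the costs are Borel, and (1) fails even with bounded Borel potentials.*

Thus Theorem 4.1 must allow discontinuous potentials, and its Lipschitz hypothesis cannot be weakened to a Hölder one. Its upper semicontinuity hypothesis can neither be dropped nor replaced by lower semicontinuity.

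## 6. Discussion

**Potential impact.** Non-convex weak costs can be used in the existing max-min objective without changing it. The value is exact for atomless inputs, and Theorem 4.2 bounds the gap for empirical inputs.

**Limitations.** **(a)** Our results concern values and potentials. Without compactness a barycenter need not exist, and an inner minimizer need not be an optimal plan. **(b)** On the line, optimality is proved only for Lipschitz costs. We do not claim that the dependence on $\epsilon$ in Theorem 4.2(3) is optimal. **(c)** Corollary 4.3 does not estimate how much a model restriction changes the barycenter value.

## A. Proofs

Besides standard measure theory, we use three classical theorems.

- **Fenchel–Rockafellar** (Brezis, 2011, Theorem 1.12). Let $\Phi,\Psi$ be convex functions from a normed space to $(-\infty,\infty]$. If both are finite at a point where $\Phi$ is continuous, then $\inf(\Phi+\Psi)=\max_\ell\{-\Phi^*(\ell)-\Psi^*(-\ell)\}$.
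- **Yosida–Hewitt** (1952). There is a linear map $\ell\mapsto h$ from $L^\infty(\mu_0)^*$ to $L^1(\mu_0)$ with the following property. For each $\ell$ there are sets $A$ of measure arbitrarily close to $1$ such that $\ell(v)=\mu_0(hv)$ whenever $v$ vanishes outside $A$.
- **Dvoretzky–Wald–Wolfowitz** (1951). Let $P$ be a finite atomless measure, and let $w_0,\dots,w_m\ge0$ be measurable with sum $1$. Given finitely many integrable functions $\phi$, there is a measurable partition $(X_l)$ such that $\int_{X_l}\phi\,dP=\int\phi w_l\,dP$ for all of them and all $l$.

We also use the chain rule
$$\int\mathrm{KL}(\mu\|\mu_0)\,d\Lambda=\int\mathrm{KL}(\mu\|\Lambda^{\mathcal Y})\,d\Lambda+\mathrm{KL}(\Lambda^{\mathcal Y}\|\mu_0).\tag{4}$$
For regular costs, it shows that randomized plans of finite cost have targets in $\mathcal D$. Conversely, the product plan gives
$$F_k(\mathbb Q)\le\mathbb P_k(a_k)+\mathbb Q(b)+\epsilon\,\mathrm{KL}(\mathbb Q\|\mu_0).\tag{5}$$

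### A.1. Auxiliary lemmas

We omit the index $k$ when it is fixed.

**Lemma A.1 (weak duality).** *Suppose that the costs are regular and $f_{1:K}\in\mathcal F$, or that the costs are arbitrary and $f_{1:K}$ is bounded, Borel and congruent. Then $\mathcal L(f_{1:K})\le\mathcal L^{\rm r}$.*

*Proof.* A randomized plan $\Lambda$ of finite cost is the law of $(x,\kappa(x,s))$, where $\kappa$ is Borel and $s$ is uniform on $[0,1]$ and independent of $x$. By Fubini's theorem, for a.e. $s$ the kernel $\kappa(\cdot,s)$ defines a plan $\pi_s$ of finite cost. The average of $J(\pi_s)-\pi_s^{\mathcal Y}(f)$ is $J(\Lambda)-\Lambda^{\mathcal Y}(f)$. Hence
$$\mathcal L(f_{1:K})\le\sum_k\lambda_k\{J_k(\Lambda_k)-\Lambda_k^{\mathcal Y}(f_k)\}$$
for all $\Lambda_{1:K}$ of finite cost. If their targets agree, the potentials cancel. ∎

**Lemma A.2 (removing randomization).** *Let the cost be regular, $J(\Lambda)<\infty$ and $\eta>0$. There is $\Lambda'$ with the same target and $J(\Lambda')\le J(\Lambda)+\eta$, whose conditional law $\Lambda'(\cdot|x)$ equals $\Lambda(\cdot|x)$ at non-convex atoms and is a Dirac mass elsewhere. If $\mathbb P$ is atomless, $\Lambda'$ has the same $\mathcal P_b$-marginal as $\Lambda$.*

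*Proof. Atomless part.* Let $X$ be the complement of the atoms. Let $\Lambda_0$ be the restriction of $\Lambda$ to $X\times\mathcal P_b$, with marginals $P$ and $\Theta$.

Take a countable Borel partition of $\mathcal P_b$ into cells $E$ of diameter at most $1/n$ in a compatible metric, on each of which $\mu(b)$ varies by at most $1$. The functions $B^E(x)=\sup_{\mu\in E}B(x,\mu)$ are universally measurable. They satisfy $B^E(x)\le a(x)+\mu(b)+1$ for $\mu\in E$. By upper semicontinuity and the reverse Fatou lemma, for large $n$,
$$\sum_E\int_{X\times E}B^E(x)\,d\Lambda_0\le\int B\,d\Lambda_0+\eta/2.$$
Keep finitely many cells $E_1,\dots,E_m$ such that the remaining set $E_0$ satisfies $\int_{X\times E_0}(a(x)+\mu(b))\,d\Lambda_0\le\eta/2$.

Apply the Dvoretzky–Wald–Wolfowitz theorem with $w_l(x)=\Lambda(E_l|x)$ and the functions $1,a,B^{E_1},\dots,B^{E_m}$. Since $P$ is atomless and $P(X_l)=\Theta(E_l)$, there is a Borel map $\kappa$ that pushes $P|_{X_l}$ to $\Theta|_{E_l}$ for every $l$. Then $\kappa_\#P=\Theta$, so the target and the KL term are preserved. Bound $B$ by $B^{E_l}$ on $X_l$ for $l\ge1$, and by $a(x)+\mu(b)$ on $X_0$. This gives
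$$\int B(x,\kappa(x))\,dP\le\int B\,d\Lambda_0+\eta.$$

*Convex atoms.* At such an atom $x$, replace $\Theta_x=\Lambda(\cdot|x)$ by the Dirac mass at its mean $\bar\mu\in\mathcal P_b$. The target is unchanged, and the KL term does not increase by (4). It remains to check Jensen's inequality for $\beta=B(x,\cdot)$.

Fix $\tau>0$. Each level set $\{l\tau\le\beta<(l+1)\tau\}$ is covered by countably many basic neighbourhoods contained in the open set $\{\beta<(l+1)\tau\}$. Such a neighbourhood is defined by finitely many strict inequalities on integrals $\mu(\phi)$, with $\phi$ bounded and continuous or $\phi=b$. It therefore contains the mean of $\Theta_x$ conditioned on any of its Borel subsets of positive mass.

Making these sets disjoint gives $\bar\mu=\sum_sw_s\bar\mu_s$ with $\sum_sw_s\beta(\bar\mu_s)\le\int\beta\,d\Theta_x+\tau$. Apply convexity to the first $n$ terms and the normalized remainder:
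$$\beta(\bar\mu)\le\sum_{s\le n}w_s\beta(\bar\mu_s)+\sum_{s>n}w_s\big(a(x)+\bar\mu_s(b)\big).$$
Let $n\to\infty$ and then $\tau\to0$. ∎

In the next two lemmas, $\rho$ is bounded and $b$ is constant.

**Lemma A.3 (changing the target).** *Let the cost be regular and let $B$ have modulus $\omega$. Let $\Lambda$ have finite cost and target $\mathbb Q'$, and let $\mathbb Q\in\mathcal D$. There is $\Lambda'$ with target $\mathbb Q$, which is a plan if $\Lambda$ is, such that*
$$J(\Lambda')-\epsilon\,\mathrm{KL}(\mathbb Q\|\mu_0)\le J(\Lambda)-\epsilon\,\mathrm{KL}(\mathbb Q'\|\mu_0)+\omega(\mathbb W_1(\mathbb Q,\mathbb Q')).$$

*Proof.* Let $\Gamma$ be the Markov kernel of an optimal coupling from $\mathbb Q'$ to $\mathbb Q$. Let $\Lambda'$ be the image of $\Lambda$ under $(x,\mu)\mapsto(x,\mu\Gamma)$. Its target is $\mathbb Q$, and
$$\int\mathbb W_1(\mu,\mu\Gamma)\,d\Lambda\le\iint\rho(y,y')\,\Gamma(y,dy')\,d\mathbb Q'(y)=\mathbb W_1(\mathbb Q,\mathbb Q').$$
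Concavity of $\omega$ now bounds the increase of $\int B$. For the KL term, apply (4) to $\Lambda$ and $\Lambda'$, and use the data-processing inequality $\mathrm{KL}(\mu\Gamma\|\mathbb Q)\le\mathrm{KL}(\mu\|\mathbb Q')$. ∎

**Lemma A.4 (entropic minimizers).** *Let $\epsilon>0$. Let $G:\mathcal D\to\mathbb R$ be $L$-Lipschitz for $\mathbb W_1$, and let $h$ be integrable under every element of $\mathcal D$. Suppose that $q\mu_0$ minimizes $G(\mu)+\epsilon\,\mathrm{KL}(\mu\|\mu_0)-\mu(h)$ over $\mathcal D$. Then, $\mu_0$-a.e., $q>0$ and $g=h-\epsilon\log q$ agrees with an $L$-Lipschitz function.*

*Proof.* Take sets $A,A'$ of positive measure with $A\subset\{1/n\le q\le n\}$. For small $t>0$, perturb the minimizer by $t\{\mu_0(\cdot|A')-\mu_0(\cdot|A)\}$. This changes $G$ by at most $Lt$ times the average of $\rho$ over $A\times A'$.

If $A'=\{q=0\}$ had positive measure, the objective would change by $\epsilon t\log t+O(t)<0$. Hence $q>0$ a.e. For $A'\subset\{1/n\le q\le n\}$, dividing by $t$ and letting $t\to0$ gives
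$$\int_A\int_{A'}\{L\rho(y,y')+g(y)-g(y')\}\,d\mu_0(y')\,d\mu_0(y)\ge0.$$
Since $A,A',n$ are arbitrary, the integrand is nonnegative a.e.

Thus $\tilde g(y)=\operatorname{ess\,sup}_{y'}\{g(y')-L\rho(y,y')\}$ satisfies $\tilde g\le g$ a.e. It is therefore finite and $L$-Lipschitz. A countable partition into sets of diameter at most $r$ shows that $\tilde g\ge g-Lr$ a.e. Letting $r\to0$ gives $\tilde g=g$ a.e. ∎

### A.2. Proof of Theorem 4.1

*Proof of statement 1.* By Lemma A.1, it suffices to find $f^*_{1:K}\in\mathcal F$ and real numbers $u_k$ such that $\sum_k\lambda_ku_k\ge\mathcal L^{\rm r}$ and $u_k+\mathbb Q(f_k^*)\le F_k(\mathbb Q)$ on $\mathcal D$. We obtain the last inequality on successively larger classes of targets.

If $\epsilon=0$, the prior is irrelevant. In that case we choose $\mu_0\in\mathcal P_b$ to be concentrated on a countable dense set $Z$ and to charge each of its points.

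*Step 1: bounded densities.* Let $U=\{v\in L^\infty(\mu_0):\mu_0(v)=0\}$. Put $\Phi_k(v)=F_k((1+v)\mu_0)$ if $v\ge-1$, and $\Phi_k(v)=\infty$ otherwise. This function is convex and nonnegative. By (5) it is bounded on the unit ball, so it is continuous at $0$.

Apply the Fenchel–Rockafellar theorem on $U^K$ to $\sum_k\lambda_k\Phi_k(v_k)$ and the convex indicator of the diagonal. We obtain $\ell_k\in U^*$ with $\sum_k\lambda_k\ell_k=0$ such that the numbers $u_k=\inf(\Phi_k-\ell_k)$ are finite and
$$\sum_k\lambda_ku_k=\inf_v\sum_k\lambda_k\Phi_k(v)\ge\mathcal L^{\rm r}.$$

Extend $\ell_k$ to $L^\infty(\mu_0)$ by $\ell_k(1)=0$, and let $h_k\in L^1(\mu_0)$ be given by the Yosida–Hewitt theorem. By linearity, we can choose real Borel versions that are congruent everywhere. Taking finite intersections and unions of the sets in that theorem gives increasing Borel sets $Y_n$ with $\mu_0(Y_1)\ge\frac12$ and $\mu_0(Y_n)\to1$, on which each $\ell_k$ is represented by $h_k$. Therefore
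$$u_k+\mathbb Q(h_k)\le F_k(\mathbb Q)\tag{6}$$
whenever $\mathbb Q$ has a bounded density that vanishes outside some $Y_n$.

*Step 2: all $\mathbb Q=q\mu_0\in\mathcal D$.* Let $\Lambda$ have target $\mathbb Q$ and $J_k(\Lambda)<\infty$. Such a $\Lambda$ exists by (5). Put
$$\nu=\mu_0(\cdot|Y_1),\qquad A_n=Y_n\cap\{q\le n\},\qquad\mu^A=\mu|_A+\mu(A^c)\nu.$$
For Borel $A\subset A_n$, the image of $\Lambda$ under $(x,\mu)\mapsto(x,\mu^A)$ has target $\mathbb Q^A$, to which (6) applies. Thus
$$u_k+\int_Ah_k\,d\mathbb Q+\mathbb Q(A^c)\nu(h_k)\le\int C_k(x,\mu^A)\,d\Lambda.\tag{7}$$

If $\mu=p\mu_0$, the density of $\mu^A$ is at most $p+2$. Moreover, $(p+2)\log(p+2)\le c(1+p\log p)$ for an absolute constant $c$. Hence the integrand in (7) is bounded, independently of $A$, by the $\Lambda$-integrable function
$$a_k(x)+\mu(b)+\nu(b)+c\epsilon\big(1+\mathrm{KL}(\mu\|\mu_0)\big).$$
Taking $A=A_n\cap\{h_k\ge0\}$ and $n\to\infty$ gives $\mathbb Q(h_k^+)<\infty$. This holds for every $k$, so congruence gives $h_k\in L^1(\mathbb Q)$.

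Now take $A=A_n$. Since $\mathbb Q(\bigcup_nA_n)=1$, we have $\mu^{A_n}\to\mu$ in $\mathcal P_b$ for $\Lambda$-a.e. $\mu$. If $\epsilon>0$, the densities converge a.e., and the bound above gives $\mathrm{KL}(\mu^{A_n}\|\mu_0)\to\mathrm{KL}(\mu\|\mu_0)$ by dominated convergence. Upper semicontinuity and the reverse Fatou lemma turn (7) into $u_k+\mathbb Q(h_k)\le J_k(\Lambda)$. So (6) holds for $\mathbb Q$.

If $\epsilon>0$, this covers all of $\mathcal D$, and we take $f_k^*=h_k$.

*Step 3: arbitrary targets when $\epsilon=0$.* Apply (5) and (6) to $\delta_z$ for $z\in Z$. This gives $h_k(z)\le\mathbb P_k(a_k)+b(z)-u_k$. By congruence, $|h_k|\le Mb$ on $Z$ for some constant $M$. Define
$$g_k(y)=\inf_{r>0}\ \sup\{h_k(z):z\in Z,\ \rho(z,y)<r\}.$$
Then $g_k$ is usc and $|g_k|\le Mb$. Subadditivity of the supremum gives $\sum_k\lambda_kg_k\ge0$.

Fix $k$ and an enumeration of $Z$. Let $T_n(y)$ be the first $z\in Z$ with
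$$\rho(z,y)<1/n,\qquad|b(z)-b(y)|<1/n,\qquad h_k(z)>g_k(y)-1/n.$$
The map $T_n$ is Borel, and $T_{n\#}\mu\to\mu$ in $\mathcal P_b$ for every $\mu\in\mathcal P_b$. Let $\Lambda$ have any target $\mathbb Q\in\mathcal P_b$. Since $T_{n\#}\mathbb Q\ll\mu_0$, Step 2 gives
$$u_k+\mathbb Q(g_k)-1/n\le\int B_k(x,T_{n\#}\mu)\,d\Lambda.$$
The integrand is at most $a_k(x)+\mu(b)+1$. Applying the reverse Fatou lemma and then minimizing over $\Lambda$, we get
$$u_k+\mathbb Q(g_k)\le F_k(\mathbb Q).\tag{8}$$
The functions (3) are congruent and satisfy $f_k^*\le g_k$. They therefore have the required properties.

*Proof of statement 2.* If $\alpha_k=0$, Lemma A.2 produces a plan. Hence $F_k=\mathrm{OT}_{C_k}(\mathbb P_k,\cdot)$ for every $k$, and $\mathcal L^{\rm r}=\mathcal L^*$.

*Proof of statement 3.* By Lemma A.3, $G_k=F_k-\epsilon\,\mathrm{KL}(\cdot\|\mu_0)$ is $L_k$-Lipschitz on $\mathcal D$.

Suppose first that $\epsilon=0$. In Step 3, use instead $g_k(y)=\sup_{z\in Z}\{h_k(z)-L_k\rho(y,z)\}$. These functions are $L_k$-Lipschitz. We have $\sum_k\lambda_kg_k\ge0$ on $Z$, and hence everywhere. Let $T:\mathcal Y\to Z$ be a Borel map that attains the supremum up to $\eta$. Then
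$$u_k+\mathbb Q(g_k)-\eta\le F_k(T_\#\mathbb Q)-L_k\mathbb W_1(\mathbb Q,T_\#\mathbb Q)\le F_k(\mathbb Q).$$
This proves (8), and we conclude as before.

Now let $\epsilon>0$. The functions $G_k$ are bounded and weakly continuous on $\mathcal D$, and $\mathrm{KL}(\cdot\|\mu_0)$ has weakly compact sublevel sets. So $\sum_k\lambda_kF_k$ has a minimizer $\mathbb Q^*=q^*\mu_0$. Since $\sum_k\lambda_ku_k\ge\mathcal L^{\rm r}$, each inequality (6) is an equality at $\mathbb Q^*$.

Lemma A.4 now gives $h_k=g_k+\epsilon\log q^*$ a.e., with $g_k$ being $L_k$-Lipschitz. Congruence forces $\epsilon\log q^*=-\sum_j\lambda_jg_j$. Thus the maximizer $h_{1:K}$ agrees $\mu_0$-a.e. with (3), which is therefore also a maximizer. ∎

### A.3. Proof of Theorem 4.2

For a signed measure $\sigma$ of total mass zero, let $\|\sigma\|$ be the supremum of $\sigma(\phi)$ over 1-Lipschitz $\phi$. Thus $\mathbb W_1(\mu,\mu')=\|\mu-\mu'\|$.

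**Reduction to a selection problem.** Fix $k$ and a randomized plan $\Lambda$ of finite cost with target $\mathbb Q$. Let $x_i$ be the non-convex atoms, with masses $p_i\le\alpha$ and conditional laws $\Theta_i$. We claim that any jointly distributed random measures $\xi_i\sim\Theta_i$ satisfy
$$\mathrm{OT}_C(\mathbb P,\mathbb Q)\le J(\Lambda)+\omega\Big(\mathbb E\Big\|\sum_ip_i(\xi_i-\mathbb E\xi_i)\Big\|\Big).\tag{9}$$

Take $\Lambda'$ from Lemma A.2 and assign the conditional distribution $\xi_i$ to $x_i$. This gives a random plan $\pi$ with target $\mathbb Q'=\mathbb Q+\sum_ip_i(\xi_i-\mathbb E\xi_i)$ and $\mathbb EJ(\pi)\le J(\Lambda)+\eta$. By Lemma A.3, almost surely,
$$\mathrm{OT}_C(\mathbb P,\mathbb Q)\le J(\pi)+\omega(\|\mathbb Q'-\mathbb Q\|)+\epsilon\,\mathrm{KL}(\mathbb Q\|\mu_0)-\epsilon\,\mathrm{KL}(\mathbb Q'\|\mu_0).$$
Since $\mathbb E\mathbb Q'=\mathbb Q$, the difference of the KL terms has nonpositive expectation. Take expectations, use concavity of $\omega$, and let $\eta\to0$. This proves (9).

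**Discretization.** In statements 1 and 2, $\mathcal Y$ is compact. Partition $\mathcal P(\mathcal Y)$ into finitely many Borel cells of $\mathbb W_1$-diameter at most $\eta$, with representatives $\nu_l$. Let $\theta_{il}$ be the $\Theta_i$-probability of cell $l$. Choose a finite index set $I$ with $\sum_{i\notin I}p_i\le\eta$, and put
$$S(\theta)=\sum_{i\in I}p_i\sum_l\theta_{il}\nu_l.$$

We will construct a random $\hat\theta$ with mean $\theta$, all of whose rows are vertices of the probability simplex. For $i\in I$, we then draw $\xi_i$ from $\Theta_i$ conditioned on the selected cell. The other $\xi_i$ are drawn independently from $\Theta_i$. All $\xi_i$ have the correct laws, and the expectation in (9) is at most
$$\mathbb E\|S(\hat\theta)-S(\theta)\|+(2+\operatorname{diam}\mathcal Y)\eta.$$
It thus suffices to bound the first term by the argument of $\omega_k$ in the theorem. We then let $\eta\to0$, minimize over $\Lambda$, sum over $k$, and minimize over $\mathbb Q$.

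**One rounding step.** Call a row *undecided* if it is not a vertex. Suppose that $m$ rows are undecided, and fix a partition of $\mathcal Y$ into $n$ Borel sets. Consider the polytope of stochastic matrices $\theta'$ that keep the decided rows and for which $S(\theta')$ and $S(\theta)$ give equal mass to each of these sets.

In the undecided coordinates, this polytope is defined by nonnegativity and $m+n-1$ equations, because the equation for one set is redundant. Each vertex therefore has at most $m+n-1$ positive entries in these rows, and so at most $n-1$ undecided rows. Write $\theta$ as a convex combination of vertices, and choose $\theta'$ among them with the corresponding probabilities. Then $\mathbb E\theta'=\theta$.

*Proof of statement 1.* Let $j_0$ be the least integer with $2^{j_0}\ge1/\alpha$. For $j=j_0,j_0-1,\dots,0$, perform a rounding step with at most $2^j$ sets of diameter at most $R2^{-j/d}$. At the end no row is undecided.

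Each step moves mass only within the sets of its partition. The first step moves mass at most $1$. Step $j<j_0$ changes fewer than $2^{j+1}$ rows, so it moves mass at most $2^{j+1}\alpha$. Using $2^{j_0-1}<1/\alpha$ and $d\ge2$, we get
$$\|S(\hat\theta)-S(\theta)\|\le R2^{-j_0/d}+2R\alpha\sum_{j=0}^{j_0-1}2^{j(1-1/d)}\le R\alpha^{1/d}\Big(1+\frac2{1-2^{-1/2}}\Big)\le8R\alpha^{1/d}.$$

*Proof of statement 2.* Here the partitions are chosen adaptively. Take $j_0$ with $2^{j_0}\ge|I|$ and run steps $j=j_0,\dots,0$. We maintain that at most $2^j$ rows are undecided before step $j$.

Let $\sigma$ be the contribution of these rows to $S$. Its mass $|\sigma|$ is at most $\min(1,2^j\alpha)$. Put $s=\lfloor2^j/4\rfloor$. Choose $s$ quantiles of $\sigma$ such that each complementary interval has mass at most
$$\frac{|\sigma|}{s+1}\le4\min(2^{-j},\alpha).$$
Round with the partition into these points and intervals. It has at most $2s+1$ sets, so at most $2s\le2^{j-1}$ rows remain undecided. None remains after the last step.

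The mass of each set of the partition is preserved. Hence step $j$ changes the distribution function of $S$ by at most $4\min(2^{-j},\alpha)$ at each point. At a fixed point these changes are martingale differences. The distribution function $H$ of $S(\hat\theta)-S(\theta)$ therefore satisfies
$$\mathbb EH(y)^2\le16\sum_{j\ge0}\min(2^{-j},\alpha)^2\le16\alpha^2\Big(\log_2\frac1\alpha+1+\frac43\Big)\le16\alpha^2\log_2\frac8\alpha.$$
Since $\|S(\hat\theta)-S(\theta)\|=\int_0^1|H(y)|\,dy$, the Cauchy–Schwarz inequality gives the claim.

*Proof of statement 3.* Let $\mathbb Q^*$ and $h_k$ be as in the proof of Theorem 4.1(3). We first check that $F_k(\mathbb Q^*)$ is attained. The randomized plans with target $\mathbb Q^*$ form a weakly closed set. This set is tight, because laws on $\mathcal P(\mathcal Y)$ with a common mean are tight.

The functional $J_k$ is lsc on this set. For the KL term, this follows from the portmanteau theorem. For $B_k$, apply Lusin's theorem to $B_k(\cdot,\mu)$ for a countable dense set of $\mu$ and use the Lipschitz bound. It follows that $B_k$ is continuous on $X'\times\mathcal P(\mathcal Y)$ for compact sets $X'$ of probability arbitrarily close to $1$. The first marginal is fixed, so Tietze's theorem shows that $\int\min(B_k,n)\,d\Lambda$ is continuous in $\Lambda$. Take the supremum over $n$.

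Let $\Lambda$ attain $F_k(\mathbb Q^*)$. Since (6) is an equality at $\mathbb Q^*$, this $\Lambda$ minimizes $J_k(\Lambda)-\Lambda^{\mathcal Y}(h_k)$ among all randomized plans of finite cost. The conditional law at an atom can be changed freely. So $\Theta_i$-a.e. $\mu$ minimizes $C_k(x_i,\mu)-\mu(h_k)$ over $\mathcal D$.

Apply Lemma A.4 to this $\mu$ and to $\mathbb Q^*$. Then $\epsilon\log(d\mu/d\mathbb Q^*)$ is a.e. equal to a $2L_k$-Lipschitz function. The density has mean $1$, so it is at most $e^{2L_k\Delta/\epsilon}$, and so is its squared $L^2(\mathbb Q^*)$ norm. For independent $\xi_i$ we obtain
$$\mathbb E\Big\|\sum_ip_i(\xi_i-\mathbb E\xi_i)\Big\|\le\frac\Delta2\Big(\sum_ip_i^2\,\mathbb E\Big\|\frac{d\xi_i}{d\mathbb Q^*}\Big\|^2_{L^2(\mathbb Q^*)}\Big)^{1/2}\le\frac\Delta2e^{L_k\Delta/\epsilon}\sqrt{\alpha_k}.$$
Insert this into (9) and sum over $k$. ∎

### A.4. Proof of Corollary 4.3

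Lemma A.1 gives $\sup\mathcal L\le\mathcal L^{\rm r}$. For the converse, first let $\mathcal Y$ be compact. Choose nonnegative bounded Lipschitz functions $C_k^n\uparrow C_k$ on $\mathcal X_k\times\mathcal P(\mathcal Y)$, and let $\mathcal L^{\rm r}_n$ be their relaxed value. Theorem 4.1(3) with $\epsilon=0$ gives continuous maximizers $f^n_{1:K}$ for these costs. Since $C_k\ge C_k^n$, we have $\mathcal L(f^n_{1:K})\ge\mathcal L^{\rm r}_n$.

Take $\Lambda^n_{1:K}$ with a common target that are $1/n$-optimal for $\mathcal L^{\rm r}_n$. They are tight, and a subsequential limit $\Lambda_{1:K}$ again has a common target. For each $m$,
$$\sum_k\lambda_k\int C_k^m\,d\Lambda_k\le\sup_n\mathcal L^{\rm r}_n.$$
Monotone convergence gives $\mathcal L^{\rm r}\le\sup_n\mathcal L^{\rm r}_n\le\sup\mathcal L$.

In general, embed $\mathcal Y$ in a compact metric space $\hat{\mathcal Y}$. Extend $C_k$ by $\infty$ to $\mathcal X_k\times\mathcal P(\hat{\mathcal Y})$ and take the lsc envelope $\hat C_k$. It agrees with $C_k$ on the original space. The extension $\hat\psi$ of $\psi$ by $\infty$ is lsc, so $\hat C_1(x,\mu)\ge\mu(\hat\psi)-c$. Every common target of finite cost is thus concentrated on $\mathcal Y$, and $\mathcal L^{\rm r}$ is unchanged. Restricting potentials and plans to $\mathcal Y$ can only increase the inner infimum. The compact case therefore gives the result.

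Finally, we show that $F_k=\mathrm{OT}_{C_k}(\mathbb P_k,\cdot)$ in the two listed cases. In the first, replace each conditional law by its mean and use Jensen's inequality for lsc convex functions. In the second, apply Lemma A.2 to the regular cost $B_k$. It preserves the $\mathcal P(\mathcal Y)$-marginal, and hence the integral of $\mathcal R_k$. ∎

### A.5. Proof of Proposition 5.1

The three cases share one construction. Let $\mathbb P_1$ be uniform on $\{1,\dots,N\}$, and let $\mathcal X_2$ be a point. Let $W$ be the classical transport cost for the pseudometric $\omega\circ\rho$, with $\omega(t)=t$ in cases 2 and 3. It is jointly convex, satisfies the triangle inequality, and is at most $\omega(\mathbb W_1)$.

Given finite sets $\mathcal S_i\subset\mathcal P(\mathcal Y)$, put
$$\bar{\mathbb Q}=\frac1N\sum_i\frac1{|\mathcal S_i|}\sum_{\nu\in\mathcal S_i}\nu,\qquad B_1(i,\mu)=\min_{\nu\in\mathcal S_i}W(\mu,\nu),\qquad B_2(\mu)=W(\mu,\bar{\mathbb Q}).$$
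Both costs have modulus $\omega$, and $B_2$ is convex. Randomizing uniformly over each $\mathcal S_i$ makes both vanish. For ordinary conditionals $\mu_i$, joint convexity and the triangle inequality give
$$\frac1N\sum_iB_1(i,\mu_i)+B_2\Big(\frac1N\sum_i\mu_i\Big)\ge\delta:=\min_{\nu_i\in\mathcal S_i}W\Big(\frac1N\sum_i\nu_i,\bar{\mathbb Q}\Big).\tag{10}$$
Thus $\mathrm{Gap}\ge\delta/2$ if $\epsilon=0$. We will use that a sum of $n$ independent uniform signs has mean absolute value at least $\sqrt{n/3}$. This follows from Hölder's inequality and its second and fourth moments.

*Case 1.* A grid contains $2N$ points at mutual distances at least $s=(2N)^{-1/D}$. Let every $\mathcal S_i$ consist of the Dirac masses at these points. Any selection misses at least half of the points, so $\delta\ge\omega(s)/2$.

*Case 2.* Let $n=\lfloor\log_2N\rfloor$. Assign one index to each of the $2^n-1$ dyadic intervals $[u,v]$ of levels $0,\dots,n-1$, and set
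$$\mathcal S_i=\{\tfrac12(\delta_u+\delta_v),\ \delta_{(u+v)/2}\}.$$
For the remaining indices let $\mathcal S_i=\{\delta_0\}$.

For any selection, the distribution function of $\frac1N\sum_i\nu_i-\bar{\mathbb Q}$ is $1/(4N)$ times a signed sum of the Haar functions of these intervals, normalized to take the values $\pm1$ on their supports. Under Lebesgue measure, the contributions of the $n$ levels are independent uniform signs. Hence $\delta\ge\sqrt{n/3}/(4N)$, and the claim follows from $8\sqrt3<14$.

*Case 3.* Here $\mathbb W_1$ is the total variation distance. Let $\mu_0$ be uniform and $\mathcal S_i=\{(1\pm(y_i-\frac12))\mu_0\}$. Then $\bar{\mathbb Q}=\mu_0$ and $\delta\ge\sqrt{N/3}/(4N)$.

All these measures have the same divergence $\kappa$ from $\mu_0$, so $2\mathcal L^{\rm r}\le\epsilon\kappa$. Their log-densities have oscillation $\log3$. For $\nu\in\mathcal S_i$, this gives
$$\mathrm{KL}(\mu\|\mu_0)\ge\mu\Big(\log\frac{d\nu}{d\mu_0}\Big)\ge\kappa-(\log3)\,\mathbb W_1(\mu,\nu).$$
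As $\epsilon\log3\le\frac12$, we have $C_1\ge\epsilon\kappa+B_1/2$. Also $C_2\ge B_2/2$. By (10), $2\mathcal L^*\ge\epsilon\kappa+\delta/2$. So $\mathrm{Gap}\ge\delta/4\ge1/(28\sqrt N)$. ∎

### A.6. Proof of Proposition 5.2

Let both $\mathcal X_k$ be points, and write $f_1=f=-f_2$. Then
$$2\mathcal L^*=\inf(C_1+C_2),\qquad2\mathcal L(f)=\inf_\mu\{C_1(\mu)-\mu(f)\}+\inf_\mu\{C_2(\mu)+\mu(f)\}.$$
Consequently,
$$\mathcal L(f)=\mathcal L^*\ \Longrightarrow\ C_1(\mu)-\mu(f)\text{ is constant on the minimizers of }C_1+C_2.\tag{11}$$
For $y\in[-1,1]$ put $\chi_r^\pm(y)=\min\{1,\max\{0,1\pm y/r\}\}$, and let $\chi_r^\pm=0$ elsewhere. These functions increase with $r$.

*Statement 1.* Let $\mathcal Y=[-1,1]\cup\{2,3,\dots\}$ and
$$A^\pm(\mu)=\sup_{n\ge2}\{\mu(\chi^\pm_{1/n})-\mu([n,\infty))\},\qquad C_1=A^+,\qquad C_2(\mu)=A^-(\mu)+\mu([2,\infty)).$$
The functions $A^\pm$ are convex and lsc. Restrict the supremum to $n\le m$ and add $\mu([m,\infty))$. This gives continuous majorants that converge pointwise to $A^\pm$, so $A^\pm$ are also usc.

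Letting $n\to\infty$ gives $A^+(\mu)\ge\mu([0,1])$ and $A^-(\mu)\ge\mu([-1,0])$. Hence $2\mathcal L^*\ge1$. On the other hand,
$$C_1\big(\tfrac12(\delta_{-1/m}+\delta_m)\big)=0,\qquad C_2\big(\tfrac12(\delta_{1/m}+\delta_m)\big)=\tfrac12.$$
For continuous $f$, it follows that $2\mathcal L(f)\le\frac12+\frac12\{f(1/m)-f(-1/m)\}\to\frac12$.

*Statement 2.* Let $\mathcal Y=[-1,1]$ and $m\ge1$, and put
$$C_1(\mu)=\sup_{0<r\le1}\{\mu(\chi^+_r)-r^m\},\qquad C_2(\mu)=\sup_{0<r\le1}\{\mu(\chi^-_r)-r^m\}.$$
Restricting to $r\ge r_0$ changes each supremum by at most $r_0^m$ and makes it $1/r_0$-Lipschitz. Both costs are therefore Hölder with exponent $m/(m+1)$.

We have $C_1(\mu)\ge\mu([0,1])$ and $C_2(\mu)\ge\mu([-1,0])$. Equality holds whenever $\mu$ has Lebesgue density at most $m|y|^{m-1}$, so all such $\mu$ minimize $C_1+C_2$. They include every probability density of the form $(1+v)\frac m2|y|^{m-1}$ with $|v|\le1$. By (11), any maximizer equals $\mathbf 1_{[0,1]}$ plus a constant a.e. It cannot be continuous.

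*Statement 3.* Let $\mathcal Y=\{0,1\}^{\mathbb N}$, realized as the Cantor set, and identify its points with subsets of $\mathbb N$. Put
$$C_1(\mu)=\sup_n\{\mu(y_n)-1/n\},\qquad C_2(\mu)=\sup_n\{1-\mu(y_n)-1/n\}.$$
These costs are convex, lsc and $[0,1]$-valued, and $C_1+C_2\ge1$. If $|\mu(y_n)-t|\le1/n$ for all $n$, then $C_1(\mu)=t$ and $C_2(\mu)=1-t$.

Suppose that $f$ is a bounded Borel maximizer, normalized by $f(\emptyset)=0$. By Corollary 4.3, $\mathcal L(f)=\mathcal L^*$. By (11), $\mu(f)=t$ for every $\mu$ as above. We apply this twice:

- For a partition $A_1,\dots,A_m$ of $\mathbb N$, the measure $\frac1m\sum_i\delta_{A_i}$ gives $\sum_if(A_i)=1$.
- For finite $A$ and small $s>0$, the measure $(1-s)\delta_\emptyset+s\delta_A$ gives $f(A)=0$.

Thus $f$ is finitely additive and invariant under finite modifications. It is classical that such a normalized set function cannot be Borel, and we recall the argument. By the topological zero-one law (Kechris, 1995, Theorem 8.47), Borel sets invariant under finite modifications are meager or comeager. Hence $f$ equals a constant $t$ on a comeager set.

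The map from an $m$-colouring of $\mathbb N$ to one colour class is continuous and open for $m\ge2$. So there are partitions into two sets, and into three sets, all of whose members lie in that comeager set. This gives both $2t=1$ and $3t=1$, a contradiction.

*Statement 4.* On $\mathcal Y=[0,1]$, let $C_1(\mu)$ be the total mass of the atoms of $\mu$, and let $C_2=1-C_1$. These costs are Borel and affine, and $2\mathcal L^*=1$. Test the first infimum with Lebesgue measure and the second with Dirac masses. For every bounded Borel $f$, this gives $2\mathcal L(f)\le-\int_0^1f\,dy+\inf f\le0$. ∎
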